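# Comparing Edge Detectors Under Every Prior: A Complete Family of Order Parameters for Road Tracking

Claude

*Autonomous unpublished manuscript*

## Abstract

Yuille and Coughlan measured the difficulty of finding a road by an order parameter with one term for the edge detector and one for the geometric prior. Such a formula ranks detectors independently of the prior. It was derived on a tree, where a path that leaves the road cannot return. We ask when one detector is at least as good as another for *every* prior, on any graph. The answer depends on the curve $D(v)=D(vP_{on}+(1-v)P_{off}\,\|\,P_{off})$, $0\le v\le1$, which gives the evidence per arc when a fraction $v$ of the road is visible. One detector has a detection threshold at least as good as another's under all priors if and only if its curve is nowhere lower. The same criterion governs locating a positive fraction of the road, and no finite list of numbers can replace it. Every geometry nevertheless has a constant $H^*$ such that detection succeeds when the Kullback-Leibler divergence exceeds $H^*$ and fails when the Rényi divergence of order 2 is below it. For weak cues the Bhattacharyya distance is an order parameter under every prior. For long arcs the comparison reduces exactly to the Rényi divergences of orders between 1 and 2.

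**Index Terms:** (i) Bayesian inference, (ii) Order parameters, (iii) Comparison of experiments, (iv) Curve tracking.

## 1 Introduction

A Bayesian road finder has two parts [8]. The edge detector is described by the distributions $P_{on}$ and $P_{off}$ of its response on and off the road. The prior describes the probable shapes of roads. For roads on a $Q$-ary tree with turning distribution $P_{\Delta G}$, Yuille and Coughlan [22] obtained the order parameter
$$K=2B(P_{on},P_{off})+2B(U,P_{\Delta G})-\log Q,$$
where $B$ is the Bhattacharyya distance and $U$ is uniform. The detector and the prior enter separately. This suggests that detectors can be evaluated without knowing what they will be used to find, and edge cues were ranked by a single divergence in [11]. Yuille and Coughlan also considered what changes when false paths may rejoin the road, and argued that the order parameter is mainly shifted.

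Does the ranking of detectors survive a change of geometry? If it does not, when is one detector better than another whatever the prior? And what remains of the order parameter? This paper answers these questions with no assumption on the prior.

Earlier work on thresholds treats particular geometries. On a tree, $K$ governs the expected number of false paths that outscore the road. Detection itself is governed by $D(P_{on}\|P_{off})-H$, where $H$ is the entropy of a turn. This goes back to Kahane and Peyrière [9]; see [2], [3], [10] for the detection problem. Lattices and other graphs are studied in [1], [2], [3], [17]. The likelihood ratio there is the partition function of a directed polymer, and Viveros [21] showed that its phase diagram is sensitive to the tail of the weights.

Comparisons that hold for all priors come from Blackwell's order [4] and from the less noisy order of Körner and Marton [12], [16], which Polyanskiy and Wu [20] applied to inference on graphs. These conditions are sufficient for our problem but not necessary. To our knowledge the exact condition has not been found before. We show that it is enough to test the detectors on *partially hidden roads in a tree*. A detector that is at least as good on all of these problems is at least as good on every problem, including lattices, road networks and targets that are not curves.

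Section (2) outlines the argument. Section (3) introduces the occlusion profile of a detector, and section (4) sets up detection under an arbitrary prior. Section (5) proves the comparison theorem and shows that no finite set of order parameters exists. Section (6) gives three settings in which simple order parameters do survive. Section (7) discusses the scope of the results and section (8) concludes.

## 2 Technical Overview

This section is informal. Proofs begin in section (3).

Let $Z$ be the likelihood ratio of the whole image, for a road against no road. Whatever the prior, $Z$ depends on the likelihood ratio $\Lambda$ of any one arc through an expression $c(1-v+v\Lambda)$. Here $v$ is the probability that the arc is on the road, given the responses of all the other arcs. So, from the viewpoint of one arc, the rest of the problem acts like an occluder which leaves the road visible with probability $v$.

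We can therefore exchange one detector for another, an arc at a time, provided the exchange helps for every $v$. If we follow the Kullback-Leibler divergence of the image, the condition we need is that the curves $D(v)$ are ordered. A large divergence does not imply a small error, since it can come from rare images. The moments of $Z$ of order $s<1$ do control the error, and any multiplicative gap between the curves lets us use an $s$ just below 1. The same gap pays for a faint extra measurement on each arc, whose value reveals how well the road has been located.

For the converse we need a geometry that isolates a given $v$. We let the road follow a main arc with probability $v$ and otherwise take one of many detours which rejoin it.

## 3 The Occlusion Profile

A *detector* $F$ is a pair of distinct distributions $(P_{on},P_{off})$ with a likelihood ratio $\Lambda=dP_{on}/dP_{off}$ satisfying
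$$\chi_F^2=\mathbb E_{off}(\Lambda-1)^2<\infty .$$
This includes quantized filters with $P_{off}>0$, and Gaussian responses with a shifted mean. Logarithms are natural.

Suppose each road arc is independently visible with probability $v$, and otherwise responds like background. The result is a detector $F_v$ with likelihood ratio $\Lambda_v=1-v+v\Lambda$. The *occlusion profile* of $F$ is
$$D_F(v)=D\big(vP_{on}+(1-v)P_{off}\,\|\,P_{off}\big),\qquad 0\le v\le 1. \tag{1}$$
We write $F\succeq G$ if $D_F\ge D_G$ on $[0,1]$. We write $F\succ G$ if $D_G\le\rho D_F$ on $[0,1]$ for some constant $\rho<1$.

The Rényi divergences $R_s(F)=(s-1)^{-1}\log\mathbb E_{off}\Lambda^s$ are positive, continuous and nondecreasing for $0<s\le2$. In particular
$$R_{1/2}=2B(P_{on},P_{off}),\qquad R_1=D_F(1),\qquad R_2=\log(1+\chi_F^2).$$
Let $f_s\ge 0$ be the convex function with $f_s(1)=f_s'(1)=0$ and $f_s''(z)=z^{s-2}$:
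$$f_s(z)=\frac{z^s-sz+s-1}{s(s-1)},\qquad f_1(z)=z\log z-z+1 .$$
Put $\Phi_F(s,v)=\mathbb E_{off}f_s(\Lambda_v)$, so that $\Phi_F(1,v)=D_F(v)$. We need four lemmas.

**Lemma 1.** *The function $D_F(v)/v^2$ is continuous, lies between $D_F(1)/2$ and $\chi_F^2$, and tends to $\chi_F^2/2$ as $v\to0$. Also $F_{v'}\succ F_v$ whenever $0<v<v'\le1$.*

Proof. Taylor's formula gives
$$f_1(1+t)=t^2g(t),\qquad g(t)=\int_0^1\frac{1-r}{1+rt}\,dr. \tag{2}$$
The function $g$ is decreasing, with $g(-1)=1$ and $g(0)=1/2$. Hence $g(t)/2\le g(vt)\le1$ for $t\ge-1$. Taking $t=\Lambda-1$, we have $D_F(v)/v^2=\mathbb E_{off}[t^2g(vt)]$. This gives the bounds, and dominated convergence gives the continuity and the limit. Finally, $D_F$ is convex and vanishes at 0, so $D_F(uv)\le(v/v')D_F(uv')$ for all $u\in[0,1]$. ∎

**Lemma 2.** *If $D_G\le\rho D_F$ with $\rho<1$, there is an $s\in[1/2,1)$ such that $\Phi_F(s,v)\ge\Phi_G(s,v)$ for all $v$. If the likelihood ratio of $F$ is at most $L$, any such $s$ with $sL^{s-1}\ge\rho$ will do.*

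Proof. Since $1-e^{-x}\le x$,
$$sf_s(z)=z\,\frac{1-z^{s-1}}{1-s}-z+1\le f_1(z).$$
Therefore $\Phi_G(s,v)\le\rho D_F(v)/s$.

For $L\ge1$, comparing second derivatives gives $f_s\ge L^{s-1}f_1$ on $[0,L]$. This settles the bounded case. In general, $f_1(z)\le(z-1)^2$ and Lemma 1 give
$$\Phi_F(s,v)\ge L^{s-1}\Big(D_F(v)-v^2\,\mathbb E_{off}[(\Lambda-1)^2;\Lambda>L]\Big)\ge L^{s-1}(1-\tau_L)D_F(v),$$
where $\tau_L=2\,\mathbb E_{off}[(\Lambda-1)^2;\Lambda>L]/D_F(1)$. Choose $L$ with $1-\tau_L>\rho$, and then take $s$ close to 1. ∎

For $h>0$, the *miss-free detector* $M_h$ always fires on the road and fires with probability $e^{-h}$ off it. On the road its likelihood ratio is the constant $e^h$, so all its Rényi divergences equal $h$.

**Lemma 3.** *Every detector satisfies $M_{R_2(F)}\succeq F\succeq M_{R_1(F)}$. Moreover $M_{h'}\succ M_h$ for $h'>h$.*

Proof. Since $f_1'=\log$, we have $f_1(\Lambda_v)=f_1(1-v)+v\Lambda\int_0^1\log(1-v+vt\Lambda)\,dt$. Taking expectations,
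$$D_F(v)=f_1(1-v)+v\int_0^1\mathbb E_{on}\log(1-v+vt\Lambda)\,dt. \tag{3}$$
The logarithm is a concave function of $\Lambda$ and a convex function of $\log\Lambda$. Also $\mathbb E_{on}\Lambda=e^{R_2}$ and $\mathbb E_{on}\log\Lambda=R_1$. Jensen's inequality gives both comparisons.

By (3), the ratio $D_{M_h}(v)/D_{M_{h'}}(v)$ is less than 1 for $v>0$. By Lemma 1 it extends continuously to $v=0$ with value $(e^h-1)/(e^{h'}-1)$. So its maximum is less than 1. ∎

**Lemma 4.** *If $F\succeq G$ then $R_s(F)\ge R_s(G)$ for $1\le s\le2$.*

Proof. We use an integral representation, in the spirit of [16]. For $1<s<2$, scaling shows that $\int_0^\infty a^{s-2}(a+z)^{-1}da=C_sz^{s-2}$ with $0<C_s<\infty$. The function $(1+a)f_1\big(\frac{a+z}{1+a}\big)$ has second derivative $1/(a+z)$, and it vanishes with its first derivative at $z=1$. Integrating twice and taking expectations,
$$C_s\,\frac{\mathbb E_{off}\Lambda^s-1}{s(s-1)}=\int_0^\infty a^{s-2}(1+a)\,D_F\Big(\frac1{1+a}\Big)\,da .$$
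This proves the claim for $1<s<2$. The endpoints follow by continuity. ∎

Three binary detectors illustrate the order.

| Detector | Fires on road | Fires off road | $2B$ | $R_1$ | $R_2$ |
|---|---|---|---|---|---|
| $M_{\log2}$ | 1 | 1/2 | 0.693 | 0.693 | 0.693 |
| $F'$ | 1/2 | 1/20 | 0.331 | 0.830 | 1.661 |
| $F''$ | 1/2 | 1/10 | 0.223 | 0.511 | 1.022 |

By Lemma 3, $F'\succ M_{\log2}$, although $F'$ has less than half the Bhattacharyya distance. The Blackwell and less noisy orders both miss this comparison, because $D(P_{off}\|P_{on})$ is finite for $F'$ and infinite for $M_{\log2}$. The profiles of $F''$ and $M_{\log2}$ cross: that of $F''$ is lower at $v=1$ and, by Lemma 1, higher near $v=0$.

## 4 Mathematical Formulation of Road Detection

Take any finite set of arcs and any prior $P(X)$ on its subsets. Under $\mathbb P_0$ there is no road, and the responses $Y_a$ are independent with law $P_{off}$. Under $\mathbb P_1$ a road $X$ is drawn from the prior. The responses are then independent, with law $P_{on}$ on $X$ and $P_{off}$ elsewhere. The likelihood ratio of the image is
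$$Z_F=\sum_XP(X)\prod_{a\in X}\Lambda(Y_a). \tag{4}$$

Let $\pi_a=\mathbb P_1(a\in X\mid Y)$. We use three performance measures:
$$\mathrm{err}_F=\mathbb E_0\min(1,Z_F),\qquad \mathrm{hit}_F=\mathbb E_1\sum_{a\in X}\pi_a=\mathbb E_1\sum_a\pi_a^2,\qquad \mathcal D_F=\mathbb E_1\log Z_F=\mathbb E_0f_1(Z_F).$$
The first is the smallest possible sum of the false alarm and miss probabilities. The second is the expected number of true arcs on a road sampled from the posterior. The third is the Kullback-Leibler divergence of the whole image.

If roads have $N$ arcs then, by Cauchy-Schwarz, no estimate consisting of $N$ arcs contains more than $\sqrt{N\,\mathrm{hit}_F}$ true arcs on average. So a positive fraction of the road can be located exactly when $\mathrm{hit}_F$ is of order $N$.

A *geometry* is any sequence of priors with $\mathbb E|X|>0$. We say that $F$ *detects* the road if $\mathrm{err}_F\to0$, and *tracks* it if $\liminf\mathrm{hit}_F/\mathbb E|X|>0$. The phase transitions occur at the *critical visibilities*
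$$v_{det}(F)=\inf\{v\in(0,1]:F_v\text{ detects}\},\qquad v_{tr}(F)=\inf\{v\in(0,1]:F_v\text{ tracks}\},$$
where the infimum of the empty set is 1. A lower value means a better detector.

**Lemma 5.** *For every prior and every $s\in[1/2,1)$,*
$$\mathrm{err}_F\le\mathbb E_0Z_F^s\le2\,\mathrm{err}_F^{1-s},\qquad\qquad\mathcal D_F\le\chi_F^2\,\mathrm{hit}_F .$$

Proof. The first inequality follows from $\min(1,z)\le z^s$. By Jensen, $\mathbb E_0[Z^s;Z\le1]\le\mathrm{err}^s\le\mathrm{err}^{1-s}$. By Hölder, $\mathbb E_0[Z^s;Z>1]\le\mathbb P_0(Z>1)^{1-s}\le\mathrm{err}^{1-s}$.

For the last inequality, order the arcs and let $q_a$ be the probability that $a\in X$ given the earlier responses. Given those responses, $Y_a$ has law $q_aP_{on}+(1-q_a)P_{off}$. The chain rule and Lemma 1 give $\mathcal D_F=\sum_a\mathbb E_1D_F(q_a)\le\chi_F^2\sum_a\mathbb E_1q_a^2$. Since $q_a$ is a conditional expectation of $\pi_a$, we have $\mathbb E_1q_a^2\le\mathbb E_1\pi_a^2$. ∎

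The last inequality is an analogue of the relation between free energy and overlap for polymers [6].

In the *tree geometry* of [8], [22], the road makes $N$ independent turns with distribution $(p_1,\dots,p_Q)$ and entropy $H$. Every $H>0$ occurs for some tree. Its threshold is known [9], [2], [3]. We include a proof, using the conditioning argument of Lyons [15], because we also need the statement about tracking.

**Lemma 6.** *Consider a tree of entropy $H$. If $R_1(F)>H$, then $\mathrm{err}_F$ decays exponentially and $\mathcal D_F\ge N(R_1(F)-H)$, so $F$ detects and tracks. If $R_1(F)<H$, then $\mathrm{err}_F$ is bounded away from 0 and $\mathrm{hit}_F$ is bounded.*

Proof. Put $\varphi(s)=\big(\sum_jp_j^s\big)\mathbb E_{off}\Lambda^s$. Then $\varphi(1)=1$ and $\varphi'(1)=R_1-H$. Let $W_k$ be the product of the turning probabilities and likelihood ratios along the first $k$ arcs of the true road, with $W_0=1$.

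If $R_1>H$, then $\varphi(s)<1$ for some $s\in[1/2,1)$. Subadditivity of $z^s$ in (4) gives $\mathbb E_0Z^s\le\varphi(s)^N$. Also $Z\ge W_N$ and $\mathbb E_1\log W_N=N(R_1-H)$. Now apply Lemma 5.

If $R_1<H$, choose $\theta\in(0,1)$ with $\lambda=\varphi(1+\theta)<1$. Then $\mathbb E_1W_k^\theta=\lambda^k$. Given the road and the responses on it, the paths sharing exactly $k$ arcs with the road contribute at most $W_k$ to the mean of $Z$. Jensen's inequality and subadditivity give
$$\mathbb E_1Z^\theta\le\sum_k\lambda^k\le C:=1/(1-\lambda).$$
By Markov's inequality, $\mathrm{err}_F=\mathbb E_1\min(1,1/Z)\ge\frac12(2C)^{-1/\theta}$.

The posterior probability of the $k$th true arc is $W_kZ'/Z$, where $Z'$ is the likelihood ratio of the subtree beyond that arc. Here $Z'$ is independent of $W_k$, and $\mathbb E_1Z'^{\,\theta}\le C$. A probability is at most its $(\theta/2)$th power, and $\mathbb E_1Z^{-\theta}\le1$. By Cauchy-Schwarz, this posterior probability has mean at most $(C\lambda^k)^{1/2}$. Summing over $k$ bounds $\mathrm{hit}_F$. ∎

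We will also use a geometry in which paths can rejoin. In a *braided tree*, each arc of a tree is replaced by a bundle of $w+1$ parallel arcs with common endpoints. On entering a bundle, the road takes the main arc with probability $v$ and each of the $w$ detours with probability $(1-v)/w$. This is still a shift-invariant Markov prior on paths of $N$ arcs.

## 5 Fundamental Limits: Which Detector Is Better?

We first exchange detectors one arc at a time, as in Lindeberg's method [5]. Here the exchange produces no error term.

**Lemma 7.** *Let $0<s\le1$. If $\Phi_F(s,v)\ge\Phi_G(s,v)$ for all $v\in[0,1]$, then $\mathbb E_0f_s(Z_F)\ge\mathbb E_0f_s(Z_G)$ for every prior. For $s<1$ this says that $\mathbb E_0Z_F^s\le\mathbb E_0Z_G^s$.*

Proof. If $V\ge0$ has mean 1 and $c\ge0$, the formula for $f_s$ gives
$$\mathbb Ef_s(cV)=f_s(c)+c^s\,\mathbb Ef_s(V). \tag{5}$$
Consider (4) with some arcs measured by $F$ and the others by $G$. Under $\mathbb P_0$ the responses are independent. Condition on all of them except $Y_a$. Then $Z=\alpha+\beta\Lambda(Y_a)$, where $\alpha,\beta\ge0$ do not depend on the detector used at $a$.

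Write $Z=c\Lambda_v(Y_a)$ with $c=\alpha+\beta$ and $v=\beta/c$, taking $v=0$ if $c=0$. By (5), the conditional mean of $f_s(Z)$ is $f_s(c)+c^s\Phi(s,v)$. It does not decrease when $G$ is replaced by $F$ at $a$. Make this replacement at every arc in turn. ∎

**Theorem 1.** *If $F\succ G$, there are constants $\gamma,c>0$, depending only on the two detectors, such that for every prior*
$$\mathrm{err}_F\le2\,\mathrm{err}_G^{\gamma}\qquad\text{and}\qquad\mathrm{hit}_F\ge c\,\mathrm{hit}_G. \tag{6}$$

Proof. Let $D_G\le\rho D_F$ with $\rho<1$, and take $s$ from Lemma 2. Lemmas 5 and 7 give
$$\mathrm{err}_F\le\mathbb E_0Z_F^s\le\mathbb E_0Z_G^s\le2\,\mathrm{err}_G^{1-s}.$$

For the second inequality we add a weak side channel, a standard device in estimation and coding [18]. Let $A$ be the binary detector whose likelihood ratio is $1\pm\delta$, with equal probabilities off the road, where
$$\delta^2=\min\Big\{1,\ \frac{(1-\rho)D_F(1)}{2(1+\chi_G^2)}\Big\}.$$
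Pinsker's inequality and Lemma 1 give $\delta^2v^2/2\le D_A(v)\le\delta^2v^2$.

Let $G\otimes A$ report conditionally independent responses from $G$ and $A$. We claim that $F\succeq G\otimes A$. With $\Lambda$ the likelihood ratio of $G$, the chain rule gives
$$D_{G\otimes A}(v)=D_G(v)+\mathbb E_{off}\big[\Lambda_vD_A(v\Lambda/\Lambda_v)\big]\le D_G(v)+\delta^2v^2\,\mathbb E_{off}[\Lambda^2/\Lambda_v],$$
where outcomes with $\Lambda_v=0$ contribute nothing. By convexity in $v$, we have $\Lambda^2/\Lambda_v\le(1-v)\Lambda^2+v\Lambda$, and the right side has mean at most $1+\chi_G^2$. By Lemma 1 and the choice of $\delta$, the last term is at most $(1-\rho)D_F(v)$. This proves the claim, and Lemma 7 with $s=1$ yields $\mathcal D_F\ge\mathcal D_{G\otimes A}$.

Now apply the chain rule to the whole image, revealing all the $G$ responses first. Given these, the $A$ response at $a$ is a mixture of its on-road and off-road laws, with weight equal to the posterior $\pi_a$ computed from $G$. The divergence of a joint law from a product law is at least the sum of the divergences of its marginals. So
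$$\mathcal D_{G\otimes A}\ge\mathcal D_G+\mathbb E_1\sum_aD_A(\pi_a)\ge\tfrac12\delta^2\,\mathrm{hit}_G .$$
Lemma 5 now gives (6) with $c=\delta^2/(2\chi_F^2)$. ∎

The constants do not depend on the size of the image or of the road. By the minimax theorem, the first inequality also holds for the worst-case error over any family of targets. Next we show that a deficit at a single point of the profile can decide a problem, even for a fully visible road.

**Theorem 2.** *Suppose $D_F(v)<D_G(v)$ for some $v$. Then there is a braided tree on which $G$ detects and tracks the road, while $\mathrm{err}_F$ is bounded away from 0 and $\mathrm{hit}_F$ is bounded.*

Proof. Take a tree whose entropy satisfies $D_F(v)<H<D_G(v)$, and braid it with parameters $v$ and $w$. The responses of a bundle, taken together, form a detector $F^*$ on the underlying tree. Its likelihood ratio is
$$\Lambda^*=v\Lambda^{(0)}+\frac{1-v}{w}\sum_{i=1}^w\Lambda^{(i)},$$
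where, off the road, the $\Lambda^{(i)}$ are independent copies of $\Lambda$. As $w\to\infty$, $\Lambda^*$ converges in $L^2$ to $1-v+v\Lambda^{(0)}$. Since $0\le f_1(z)\le(z-1)^2$, it follows that $R_1(F^*)\to D_F(v)$. The same holds for $G$, so we can fix $w$ with $R_1(F^*)<H<R_1(G^*)$.

The likelihood ratio $Z_F$ on the braided tree equals $Z_{F^*}$ on the tree, and likewise for $G$. Lemma 6 gives both statements about errors. It also shows that $\mathcal D_G$ grows linearly, so $G$ tracks by Lemma 5. Finally, the sum of $\pi_a^2$ over a bundle is at most the square of the posterior probability of that bundle. Hence $\mathrm{hit}_F\le\mathrm{hit}_{F^*}$, which is bounded. ∎

We can now state the main result.

**Theorem 3.** *For any two detectors the following are equivalent:*

*(a) $D_F(v)\ge D_G(v)$ for all $v\in[0,1]$;*

*(b) $\mathcal D_F\ge\mathcal D_G$ for every prior;*

*(c) $v_{det}(F)\le v_{det}(G)$ in every geometry;*

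*(d) $v_{tr}(F)\le v_{tr}(G)$ in every geometry;*

*(e) $v_{det}(F)\le v_{det}(G)$ on every tree.*

Proof. Lemma 7 shows that (a) implies (b). For the converse, take a single arc that belongs to $X$ with probability $v$.

Assume (a). If $0<v<v'\le1$, then $F_{v'}\succeq G_{v'}\succ G_v$. By Theorem 1, $F_{v'}$ detects whenever $G_v$ detects, and tracks whenever $G_v$ tracks. This gives (c) and (d).

By Lemma 6, on a tree of entropy $H$ both critical visibilities of $F$ equal the solution of $D_F(v)=H$, or 1 if there is no solution. So (c) and (d) each imply (e). If (a) fails at $v$, choose $H$ with $D_F(v)<H<D_G(v)$. Then $v_{det}(G)<v\le v_{det}(F)$ on this tree, and (e) fails. ∎

Trees also bound how much worse one detector can be than another.

**Corollary 1.** *Let $r\ge1$. If $v_{det}(F)\le r\,v_{det}(G)$ on every tree, then this inequality holds in every geometry, as does the corresponding one for $v_{tr}$.*

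Proof. By Lemma 1 and Theorem 1, success is monotone in the visibility. Hence $v_{det}(G_{1/r})=\min\{1,r\,v_{det}(G)\}$, and similarly for $v_{tr}$. Apply Theorem 3 to $F$ and $G_{1/r}$. ∎

The response of a filter may also depend on the contrast or orientation of the road. To model this, let a prior assign each arc a label from a finite set, with label 0 for background. A hidden arc has its label reset to 0. A detector is now a family of response laws $(P_l)$, which we take on a finite alphabet with $P_0>0$. Its profile is $D_F(q)=D(\sum_lq_lP_l\,\|\,P_0)$, where $q$ ranges over distributions on the labels.

**Corollary 2.** *With labels, $v_{det}(F)\le v_{det}(G)$ in every geometry if and only if $D_F(q)\ge D_G(q)$ for every $q$.*

Proof. As a function of one response, $Z$ is a nonnegative multiple of $\sum_lq_lP_l/P_0$ for some $q$. So Lemma 7 holds with $q$ in place of $v$. If $D_F\ge D_G$, convexity gives $D_{G_v}\le(v/v')D_{F_{v'}}$ for $v<v'$. The bounded case of Lemma 2 uses only pointwise inequalities between $f_s$ and $f_1$, so the error bound in (6) follows for $F_{v'}$ and $G_v$. Conversely, if $D_F(q)<H<D_G(q)$, draw the labels along the road independently from $q$ on a tree of entropy $H$, and apply Lemma 6. ∎

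### 5.1 How Many Order Parameters Are Needed?

The profiles of $F''$ and $M_{\log2}$ in section (3) cross. By Theorem 2, each of these detectors finds a fully visible Markov road which the other cannot find. Thus, once paths can rejoin, no formula of the form "detector term minus geometry term" describes the phase transition in general. Finitely many detector terms are not enough either.

**Theorem 4.** *There is no finite list of real functions $K_1,\dots,K_k$ of the detector such that $F\succeq G$ holds exactly when $K_l(F)\ge K_l(G)$ for all $l$. This remains true for detectors with finite alphabets.*

Proof. Let $\sigma$ range over the finitely supported signed measures on $[-1/2,1/2]$ with $\int d\sigma=\int t\,d\sigma=0$. With $g$ as in (2), put $u_\sigma(v)=\int t^2g(vt)\,d\sigma(t)$. We have
$$t^2g(vt)=\sum_{j\ge2}\frac{(-1)^j\,v^{j-2}\,t^j}{j(j-1)}.$$
For $j\ge2$, take $\sigma$ to be a $j$th divided difference whose nodes shrink to 0. Then $u_\sigma$ converges uniformly to a nonzero multiple of $v^{j-2}$. So the $u_\sigma$ form a dense subspace of $C[0,1]$.

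Let $b_0,\dots,b_k$ be nonnegative continuous functions with maximum 1 and disjoint supports in $(0,1)$. Approximate each of $2b_i$ and $3-2b_i$ to within $1/3$ by some $u_\sigma$. Let $\mu$ be uniform on a finite symmetric subset of $[-1/2,1/2]$ containing all the atoms used. For one small $\epsilon>0$, each of these $\sigma$ defines a detector by
$$P_{off}=\mu+\epsilon\sigma,\qquad P_{on}(t)=(1+t)P_{off}(t).$$
Its profile is a common function plus $\epsilon v^2u_\sigma(v)$. Let $G_i$ correspond to $2b_i$ and $F_i$ to $3-2b_i$. Then $F_j\succeq G_i$ exactly when $i\ne j$.

We finish with the argument of Dushnik and Miller [7]. Suppose the list exists. For each $i$ there is an $l$ with $K_l(F_i)<K_l(G_i)$, and two indices $i\ne j$ must share the same $l$. Then
$$K_l(F_i)<K_l(G_i)\le K_l(F_j)<K_l(G_j)\le K_l(F_i),$$
which is impossible. ∎

Apart from the order $\succeq$, there are no constraints on which detectors succeed together.

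**Corollary 3.** *Let $\mathcal S$ and $\mathcal T$ be finite nonempty sets of detectors, with $F\not\succeq G$ for all $F\in\mathcal T$ and $G\in\mathcal S$. Then in some geometry every member of $\mathcal S$ detects and no member of $\mathcal T$ does.*

Proof. For each pair $(G,F)$ take the braided tree of Theorem 2, on its own set of arcs. For each $G$ independently, choose $F$ uniformly and place a road in the tree $(G,F)$. For any detector the likelihood ratio is
$$Z=\prod_{G\in\mathcal S}\Big(|\mathcal T|^{-1}\sum_{F\in\mathcal T}Z^{G,F}\Big),$$
where $Z^{G,F}$ is its likelihood ratio on that tree. So $\mathbb E_0\sqrt Z$ is a product over $\mathcal S$ of factors at most 1. For the detector $G$, its own factor is at most $\sum_F\mathbb E_0\sqrt{Z^{G,F}}$, which tends to 0. For the detector $F$, each factor is at least $|\mathcal T|^{-1/2}\,\mathbb E_0\sqrt{Z^{G,F}}$, which is bounded away from 0. Apply Lemma 5. ∎

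## 6 What Remains of the Order Parameter?

First, every geometry has a number which plays the part of the entropy of a tree.

**Theorem 5.** *Every geometry has a unique constant $H^*\in[0,\infty]$ such that each detector $F$ detects if $R_1(F)>H^*$ and fails to detect if $R_2(F)<H^*$.*

*Neither bound can be improved for any $F$. If $h>R_1(F)$, then $F$ fails in some geometry with $H^*=h$. If $0<h<R_2(F)$, then $F$ detects in some geometry with $H^*\ge h$. The same statements hold for tracking, with its own constant.*

Proof. The miss-free detectors force the choice $H^*=\inf\{h:M_h\text{ detects}\}$, with $H^*=\infty$ if none detects. If $R_1(F)>H^*$, then some $M_h$ with $h<R_1(F)$ detects. Lemma 3 gives $F\succ M_h$, so $F$ detects by Theorem 1. If $F$ detects and $h>R_2(F)$, then $M_h\succ F$, so $M_h$ detects. Hence $H^*\le R_2(F)$.

For $h>R_1(F)$, use a tree of entropy $h$. For $h<R_2(F)$, Lemma 1 gives $D_{M_h}(v)<D_F(v)$ for small $v$. Theorem 2 then gives a geometry in which $F$ detects and $M_h$ does not, so $H^*\ge h$. The argument for tracking is identical. ∎

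Suppose the road is generated by independent turns of entropy $H$ and uses $N$ distinct arcs, but different paths may meet again. The bound $\mathbb E_0Z^s\le\varphi(s)^N$ in Lemma 6 still holds, so $H^*\le H$. In this sense the shift proposed in [22] is correct. It describes the miss-free detectors exactly, and it locates the transition of every other detector between $R_1$ and $R_2$.

Second, the Bhattacharyya distance does rank weak cues under every prior. For $0<\delta<1/2$, call $F$ *$\delta$-weak* if
$$\mathbb E_{off}[(\Lambda-1)^2;\,|\Lambda-1|>\delta]\le\delta\chi_F^2 .$$
This holds whenever $|\Lambda-1|\le\delta$, and for a sufficiently small Gaussian shift.

**Theorem 6.** *A $\delta$-weak detector satisfies $\chi_F^2=8(1+O(\delta))\,B(P_{on},P_{off})$ as $\delta\to0$. If $F$ and $G$ are $\delta$-weak and $(1-2\delta)\chi_F^2\ge(1+6\delta)\chi_G^2$, then $\mathrm{err}_F\le2\sqrt{\mathrm{err}_G}$ for every prior.*

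Proof. We have $2f_{1/2}(1+t)=t^2\kappa(t)$ with $\kappa(t)=4/(1+\sqrt{1+t})^2$. Always $0<\kappa\le4$, and $(1+\delta)^{-1}\le\kappa(t)\le(1-\delta)^{-1}$ for $|t|\le\delta$. Splitting the expectation at $|\Lambda-1|=\delta$ gives
$$(1-2\delta)\,v^2\chi_F^2\le2\Phi_F(1/2,v)\le(1+6\delta)\,v^2\chi_F^2. \tag{7}$$
Lemmas 5 and 7 with $s=1/2$ give the comparison. For the first claim, use (7) at $v=1$, the identity $\Phi_F(1/2,1)=4(1-e^{-B})$, and the bound $\chi_F^2\le\delta^2+\delta\chi_F^2$. ∎

Related universality results are known for the mutual information in low-rank matrix estimation [13], and for restricted classes of tests under conditions on the prior [14]. Theorem 6 concerns the optimal test. It needs no condition on the prior and no relation between $\delta$ and the size of the problem.

Third, suppose each arc is long and supplies $n$ conditionally independent responses. Write $G^n$ for the resulting detector. Let $m(n)$ be the least $m$ with $F^m\succeq G^n$. By Theorem 3, this is the number of $F$ responses per arc needed to match $n$ responses of $G$ in every geometry.

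**Theorem 7.** *If the likelihood ratio of $F$ satisfies $\mathbb E_{off}\Lambda^3<\infty$, then*
$$\lim_{n\to\infty}\frac{m(n)}n=\max_{1\le s\le2}\frac{R_s(G)}{R_s(F)}. \tag{8}$$

Proof. Call the right side $r^*$. Rényi divergences add over independent responses, so Lemma 4 gives $m(n)\ge r^*n$. The Appendix shows that for every $r>r^*$ we have $F^{\lceil rn\rceil}\succeq G^n$ once $n$ is large. ∎

This theorem is modelled on that of Mu, Pomatto, Strack and Tamuz [19] for Blackwell's order, where Rényi divergences of all orders and in both directions are needed. For detection only the orders from 1 to 2 matter. The Bhattacharyya distance has order $1/2$ and is not among them.

## 7 Discussion

Theorem 3 orders the critical visibilities. It makes no claim at the critical visibility itself, and there the comparison can fail. Take $F'$ from section (3) and put $h=R_1(F')$, so that $F'\succeq M_h$. Let the road be uniform among $\lfloor\exp(Nh-N^{1/4})\rfloor$ disjoint paths of length $N$. A union bound shows that $M_h$ detects. For $F'$, the central limit theorem shows that the true path contributes at most 1 to $Z$ with probability tending to $1/2$. The other paths contribute an independent amount with mean at most 1, so $F'$ does not detect. Thus $\succ$ cannot be replaced by $\succeq$ in Theorem 1.

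Tracking here means locating a positive fraction of the road. Identifying the whole road is a different task. For roads of $N$ arcs, the mutual information between road and image is $N D_F(1)-\mathcal D_F$. So if $F\succeq G$ and $D_F(1)=D_G(1)$, then $F$ leaves at least as much uncertainty about the exact road as $G$ does. Paths that overlap the road help to reveal it, but they also compete with it.

The responses along the road may be correlated through the labels of Corollary 2. The background, however, is assumed independent with law $P_{off}$. If the background may itself be a mixture of $P_{on}$ and $P_{off}$, then Lemma 6 brings in the divergences between all pairs of mixtures, which is the less noisy condition. Finally, our comparisons concern optimal inference. They do not turn a fast algorithm for one detector into a fast algorithm for the other.

## 8 Conclusion

One edge detector is at least as good as another under every prior, for detection and for tracking, exactly when its occlusion profile is nowhere lower. Trees with partial occlusion are therefore a complete set of test problems, although the ranking on fully visible trees can be reversed when paths rejoin. No finite list of order parameters captures the comparison. The profile reduces to the Bhattacharyya distance for weak cues, and to the Rényi divergences of orders 1 to 2 for long arcs.

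## Appendix

We complete the proof of Theorem 7. Fix $r>r^*$ and put $m=\lceil rn\rceil$. By compactness there is an $\eta>0$, independent of $n$, with
$$mR_s(F)\ge n\big(R_s(G)+2\eta\big),\qquad1\le s\le2. \tag{9}$$
Let $S$ and $T$ be the log-likelihood ratios of $F^m$ and $G^n$, under their on-road laws. Put $\ell(u)=\log(1+e^u)$ and $d=R_1(G)$. For $0<v<1$ and $t>0$ we have $\log(1-v+vte^S)=\log(1-v)+\ell(S-x)$, where $e^x=(1-v)/(vt)$. By (3) and continuity, it is enough to prove that for large $n$
$$\mathbb E\,\ell(S-x)\ge\mathbb E\,\ell(T-x)\qquad\text{for all real }x. \tag{10}$$

*Case 1: $x\le n(d+\eta)$.* We use $u\le\ell(u)\le\log2+\max(u,0)$. By (9), the left side of (10) is at least $n(d+2\eta)-x$. The right side is at most $\log2+\mathbb E|T-nd|+n(d+\eta)-x$. The law of large numbers gives $\mathbb E|T-nd|=o(n)$, so (10) holds for large $n$, uniformly in $x$.

*Case 2: $x=n(d+y)$ with $y>\eta$.* For $0<t\le1$ we have $\ell(u)\le e^{tu}/t$. Hence
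$$\mathbb E\,\ell(T-x)\le t^{-1}\exp\{nt\,(R_{1+t}(G)-d-y)\}. \tag{11}$$

For the lower bound we use Cramér's change of measure. Let $t_*$ minimize $\mathbb Ee^{t(S-x)}$ over $[0,1]$, and let $\mathbb E^*$ denote expectation under the law tilted by $e^{t_*S}$. Under this law $S$ is a sum of $m$ independent terms. Each has second moment at most $\sup_{0\le t\le1}\mathbb E_{off}[\Lambda^{1+t}\log^2\Lambda]=:C$, which is finite by the third moment assumption.

Put $\mu=\mathbb E^*S$. Minimality gives $\mu=x$ if $0<t_*<1$, $\mu\ge x$ if $t_*=0$, and $\mu\le x$ if $t_*=1$. In all three cases
$$\min\{e^{-t_*(S-x)},\,e^{(1-t_*)(S-x)}\}\ge e^{-|S-\mu|}.$$
Since $\ell(u)\ge\frac12\min(1,e^u)$, Jensen's inequality and (9) give
$$\mathbb E\,\ell(S-x)\ge\tfrac12\,\mathbb E[e^{t_*(S-x)}]\;\mathbb E^*e^{-|S-\mu|}\ge\tfrac12\exp\big\{nt_*(R_{1+t_*}(G)+2\eta-d-y)-\sqrt{Cm}\big\}. \tag{12}$$

Fix $t_1\in(0,1]$ with $R_{1+t_1}(G)\le d+\eta/2$. If $t_*\ge t_1/4$, take $t=t_*$ in (11). If $t_*<t_1/4$, take $t=t_1$; then the exponent in (11) is at most $-nt_1y/2$, while that in (12) is at least $-nt_1y/4-\sqrt{Cm}$. In either case
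$$\frac{\mathbb E\,\ell(S-x)}{\mathbb E\,\ell(T-x)}\ge\frac{t_1}8\exp\big\{nt_1\eta/4-\sqrt{Cm}\big\}.$$
The right side does not depend on $x$ and exceeds 1 for large $n$. This proves (10). ∎

## References

[1] A. Agaskar and Y.M. Lu. "Optimal detection of random walks on graphs: performance analysis via statistical physics". arXiv:1504.06924. 2015.

[2] E. Arias-Castro, E.J. Candès, H. Helgason and O. Zeitouni. "Searching for a trail of evidence in a maze". *Annals of Statistics*. Vol. 36. 2008.

[3] N. Berger and Y. Peres. "Detecting the trail of a random walker in a random scenery". *Electronic Journal of Probability*. Vol. 18. 2013.

[4] D. Blackwell. "Equivalent comparisons of experiments". *Annals of Mathematical Statistics*. Vol. 24. 1953.

[5] S. Chatterjee. "A generalization of the Lindeberg principle". *Annals of Probability*. Vol. 34. 2006.

[6] F. Comets, T. Shiga and N. Yoshida. "Directed polymers in a random environment: path localization and strong disorder". *Bernoulli*. Vol. 9. 2003.

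[7] B. Dushnik and E.W. Miller. "Partially ordered sets". *American Journal of Mathematics*. Vol. 63. 1941.

[8] D. Geman and B. Jedynak. "An active testing model for tracking roads in satellite images". *IEEE Trans. PAMI*. Vol. 18. 1996.

[9] J.-P. Kahane and J. Peyrière. "Sur certaines martingales de Benoit Mandelbrot". *Advances in Mathematics*. Vol. 22. 1976.

[10] S.W.P. Kim and A. Lamacraft. "The planted directed polymer: inferring a random walk from noisy images". arXiv:2404.07263. 2024.

[11] S.M. Konishi, A.L. Yuille, J.M. Coughlan and S.C. Zhu. "Fundamental bounds on edge detection: an information theoretic evaluation of different edge cues". In *Proceedings CVPR*. 1999.

[12] J. Körner and K. Marton. "Comparison of two noisy channels". In *Topics in Information Theory*. North-Holland. 1977.

[13] F. Krzakala, J. Xu and L. Zdeborová. "Mutual information in rank-one matrix estimation". In *IEEE Information Theory Workshop*. 2016.

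[14] D. Kunisky. "Low coordinate degree algorithms I: universality of computational thresholds for hypothesis testing". arXiv:2403.07862. 2024.

[15] R. Lyons. "A simple path to Biggins' martingale convergence for branching random walk". In *Classical and Modern Branching Processes*. Springer. 1997.

[16] A. Makur and Y. Polyanskiy. "Comparison of channels: criteria for domination by a symmetric channel". *IEEE Trans. Information Theory*. Vol. 64. 2018.

[17] E. McCulloch and A. Nahum. "Bayesian tracking of a diffusing target in two and three dimensions". arXiv:2609.00144. 2026.

[18] A. Montanari. "Estimating random variables from random sparse observations". *European Transactions on Telecommunications*. Vol. 19. 2008.

[19] X. Mu, L. Pomatto, P. Strack and O. Tamuz. "From Blackwell dominance in large samples to Rényi divergences and back again". *Econometrica*. Vol. 89. 2021.

[20] Y. Polyanskiy and Y. Wu. "Application of the information-percolation method to reconstruction problems on graphs". *Mathematical Statistics and Learning*. Vol. 2. 2020.

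[21] R. Viveros. "Directed polymer in γ-stable random environments". arXiv:1903.05058. 2019.

[22] A.L. Yuille and J.M. Coughlan. "Fundamental limits of Bayesian inference: order parameters and phase transitions for road tracking". *IEEE Trans. PAMI*. Vol. 22. No. 2. 2000.
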